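# WHICH DESIGNS ATTAIN PINSKER'S BOUND? SAMPLING INEQUALITIES, GAPS AND FREE EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

*For regression on an interval with normal errors, the exact asymptotic minimax $L_2$ risk over a Sobolev class is known for the equidistant design, and no design does better. We characterize all sequences of nonrandom designs which do as well. They are those satisfying a one-sided sampling inequality, with explicit constants, up to a matrix of small trace. For equidistant designs with well separated gaps of bandwidth order we find the exact constant. It is unchanged until a gap reaches a critical length, determined by the fundamental frequency of a beam. If an end gap somewhat longer than this contains a critical number of observations at the endpoint, linear estimators are no longer asymptotically minimax.*

*Key words and phrases.* Asymptotic minimax risk, experimental design, sampling inequality, spline smoothing, boundary effects.

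## 1. Introduction and main results.

Nussbaum (1985) carried the sharp risk bound of Pinsker (1980) over to regression with an equidistant design and without periodic boundary conditions. He first treats the error at the design points. He then passes to the $L_2$ norm by an inequality comparing the two losses (his Lemma 4.1), which uses that the grid is fine and reaches both ends of the interval. We ask how much of this inequality is needed. For instance, may the observations stop short of the endpoint, and by how much?

It is known that the bound cannot be improved by the choice of design, even a sequential one (Golubev and Nussbaum, 1990; Golubev, 1992). Exact constants are available for designs generated by a fixed regular density (Golubev and Nussbaum, 1990; Efromovich, 1996), and Speckman (1985) found the minimax linear estimator for the error at the design points. For irregular designs and $L_2$ loss, the results known to us give the risk up to a factor. See Antoniadis, Pensky and Sapatinas (2014) for densities with zeros, and Pathak, Wainwright and Xiao (2024) for general linear observations. Sampling inequalities are likewise a standard tool for rates (e.g., Wendland and Rieger, 2005). We show that one such inequality is necessary and sufficient for the exact constant.

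Let
$$y_j=f(x_{jn})+\xi_j,\qquad j=1,\dots,n,$$
with independent $N(0,1)$ errors. The points $x_{jn}\in[0,1]$ are nonrandom but otherwise arbitrary, and repetitions are allowed. Write $\nu$ for their empirical measure, $f^{(n)}=(f(x_{jn}))_j$, $\|f\|_n^2=\int f^2d\nu$, and $\|\cdot\|$ for the norm of $L_2=L_2[0,1]$. Fix an integer $m\ge1$ and $P>0$, and put
$$W=\{f\in L_2;\ D^mf\in L_2\},\qquad \Theta=\{f\in W;\ \|D^mf\|^2\le P\},\qquad k=n^{1/(2m+1)}.$$
Let $R_n=\inf_{\hat f}\sup_{f\in\Theta}\mathbb E_f\|\hat f-f\|^2$, and let $R_n^L$ be the same quantity for linear estimators. Define
$$\Psi(b)=Pb^{2m}+\frac vb,\qquad v=\frac{2m^2}{\pi(m+1)(2m+1)},\qquad \mu=\Big(\frac{v}{2mP}\Big)^{1/(2m+1)}.$$
The strictly convex function $\Psi$ is minimal at $\mu$, and $\Psi(\mu)=\gamma(m,P)$ is Pinsker's constant. Note that $\partial\gamma/\partial P=\mu^{2m}$. We call a sequence of designs *efficient* if $k^{2m}R_n\to\gamma(m,P)$.

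For $b>0$ and $M\ge1$, let $\Delta_n(b,M)$ be the infimum of $\operatorname{tr}B$ over the symmetric nonnegative definite $n\times n$ matrices $B$ such that
$$\|f\|^2\le M\|f\|_n^2+n^{-1}f^{(n)\prime}Bf^{(n)}+(b/k)^{2m}\|D^mf\|^2\quad\text{for all }f\in W.\tag{1.1}$$
Here $\inf\emptyset=\infty$. Put $\Delta_n(b)=\Delta_n(b,1)$. Call the designs *locally uniform* if there are partitions of $[0,1]$ into $q_n$ equal intervals $J$ with $q_n/k\to\infty$ and $\sum_J|\nu(J)-q_n^{-1}|\to0$.

**THEOREM 1.** *For any sequence of designs the following are equivalent.*

(i) *The designs are efficient.*

(ii) $k^{2m}R_n^L\to\gamma(m,P)$.

(iii) $\Delta_n(b)=o(k)$ *for every* $b>\mu$.

(iv) *The designs are locally uniform, and for every $b>\mu$ there is an $M$ with $\Delta_n(b,M)=o(k)$.*

Nussbaum's lemma gives $\Delta_n(b)=O(1)$ for the equidistant design, so there is much room to spare. To see how much, call $u$ *clamped* at a point if $u,\dots,D^{m-1}u$ vanish there. Let $\alpha^{-m}$, $\alpha_*^{-m}$ and $\beta^{-m}$ be the maxima of $\|u\|/\|D^mu\|$ over the nonzero $u\in W$ which are, respectively,

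- clamped at $0$;
- clamped at $0$ and zero at $1$;
- clamped at both ends.

Then $\alpha<\alpha_*\le\beta$ (see Section 5). For $m=1$ these numbers are $\pi/2,\pi,\pi$. For $m=2$ they are the beam constants $1.875$, $3.927$, $4.730$.

**THEOREM 2.** *For each $n$ remove from $[0,1]$ finitely many disjoint, relatively open intervals (gaps), of total length $o(1)$. Suppose that each remaining interval has length at least $c_0/k$, with $c_0>0$ fixed. Let the design fill these intervals equidistantly, with a common spacing $(1+o(1))/n$. Let the longest gap containing $0$ or $1$ have length $(a+o(1))/k$, and the longest other gap $(a'+o(1))/k$, where $0\le a,a'<\infty$. Then*
$$\lim k^{2m}R_n=\lim k^{2m}R_n^L=\Psi\big(\max\{\mu,\ a/\alpha,\ a'/\beta\}\big).$$

Thus extrapolation over a distance $\alpha\mu/k$ costs nothing to first order, and this distance is sharp. For $m=2$ it is $0.997\,(nP)^{-1/5}$, and the critical length of an inner gap is $2.514\,(nP)^{-1/5}$. A longer end gap can be repaired by observations at the endpoint, and we determine how many are needed.

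**THEOREM 3.** *Let $n-N$ design points be equidistant on $[0,1-\ell_n]$ and let $N=o(n)$ be placed at $1$. Suppose that $k\ell_n\to a\in(\alpha\mu,\alpha_*\mu]$ and $N/k^{2m-1}\to\kappa\in[0,\infty]$.*

(i) *If $\kappa=\infty$, the designs are efficient.*

(ii) *If $\kappa=0$, then $k^{2m}R_n$ and $k^{2m}R_n^L$ tend to $\Psi(a/\alpha)$.*

(iii) *If $0<\kappa<\infty$, then $\liminf k^{2m}R_n>\gamma(m,P)$ and $\liminf k^{2m}(R_n^L-R_n)>0$.*

In case (iii) the parameter set is an ellipsoid, the errors are normal, the design is locally uniform and the rate is the usual one. Nevertheless Pinsker's principle, that linear estimators are asymptotically minimax, fails.

The difficulty throughout is that the loss, the design form and the smoothness form have no common eigenbasis. Section 2 gives lower bounds, with a remainder that controls near equality. Section 3 relates local uniformity to (1.1). In Section 4 we construct the estimator and prove Theorem 1, and Section 5 treats gaps.

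The letter $C$ stands for varying positive constants independent of $n$ and $f$. All results hold along any sequence of sample sizes tending to infinity, so we pass freely to subsequences. Hilbert–Schmidt and trace norms are written $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$. A subspace, depending on $n$, is called *large* if its codimension is $o(k)$.

## 2. Lower bounds for arbitrary designs.

Put $Tf=n^{-1/2}f^{(n)}$ and $Y=n^{-1/2}(y_j)_j$. Linear estimators have the form $HY$ with $H:\mathbb R^n\to L_2$. Given $b$, write $d=(b/k)^mD^m$. We say that $H$ has *width $b$ on $V$* if
$$\|f-HTf\|\le\|df\|,\qquad f\in V.$$
If $b$ is the least width of $H$ on $W$, the maximal risk of $HY$ is
$$k^{-2m}\big(Pb^{2m}+k^{-1}\|H\|_{HS}^2\big).\tag{2.1}$$

Let $\tilde W\subset W$ be the periodic Sobolev space, which has codimension $m$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $n$. When using the basis $e^{2\pi ijx}$ we complexify without comment. Let $\Lambda$ be the Fourier multiplier $\Lambda_j=|2\pi jb/k|^m$, so that $\|\Lambda f\|=\|df\|$ on $\tilde W$. Let $G=(I-\Lambda)_+$ be Pinsker's filter.

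Since $|e^{2\pi ijx}|=1$, every square summable multiplier $\Phi$ satisfies, for every design,
$$\|T\Phi\|_{HS}^2=\sum_j|\Phi_j|^2.\quad\text{In particular}\quad\|TG\|_{HS}^2=\operatorname{tr}G^2=(v/b+o(1))k,\tag{2.2}$$
locally uniformly in $b>0$.

Our first lemma reduces arbitrary estimators to linear ones, at the price of a few dimensions. It combines Pinsker's normal prior with an optimization over covariances, as in Pathak, Wainwright and Xiao (2024).

**LEMMA 2.1.** *Let $W'$ be large in $W$, and let $R_n'$ be the minimax risk over $W'\cap\Theta$. There are $b_n\ge0$ and $H:\mathbb R^n\to\mathcal T$, of width $b_n$ on a large subspace of $\mathcal T$, such that*
$$Pb_n^{2m}+k^{-1}\|H\|_{HS}^2\le(1+o(1))k^{2m}R_n'+o(1).$$

PROOF. Let $V_0$ consist of the elements of $\mathcal T\cap W'$ with mean zero, with Euclidean norm $\|D^m\cdot\|$. For $H:\mathbb R^n\to V_0$ let $M_H$ be the matrix of the form $\|f-HTf\|^2$ on $V_0$. For a covariance $\Sigma$ put
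$$\mathcal R(H,\Sigma)=\operatorname{tr}(M_H\Sigma)+n^{-1}\|H\|_{HS}^2,\qquad\mathcal B(\Sigma)=\min_H\mathcal R(H,\Sigma).$$
Then $\mathcal B(\Sigma)$ is the Bayes risk for the prior $N(0,\Sigma)$, and $\mathcal B(\theta\Sigma)\ge\theta\mathcal B(\Sigma)$ for $0<\theta<1$.

Let $r=[k^{1/2}]$, and restrict $\Sigma$ by $0\le\Sigma\le(P/r)I$ and $\operatorname{tr}\Sigma\le P$. As $\mathcal R$ is convex and coercive in $H$ and affine in $\Sigma$, it has a saddle point $(H,\Sigma)$. Let $(b_n/k)^{2m}$ be the $r$th largest eigenvalue of $M_H$. Then $H$ has width $b_n$ on a subspace of codimension $r-1$ in $V_0$. Testing with $P/r$ times the projection on the first $r$ eigenvectors gives
$$P(b_n/k)^{2m}+n^{-1}\|H\|_{HS}^2\le\mathcal B(\Sigma).$$

Now let $f\sim N(0,\theta\Sigma)$ with $\theta=1-k^{-1/8}$. The exponential Markov inequality, with parameter $(1-\theta)r/(4P)$, yields
$$\Pr(\|D^mf\|^2>P)\le\exp(-(1-\theta)^2r/8).$$
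This is smaller than any power of $1/k$. Estimators may be projected on the convex set $V_0\cap\Theta$, after which their loss is at most $2P+2\|D^mf\|^2$. Since $\mathbb E\|D^mf\|^4\le3P^2$, the Cauchy–Schwarz inequality gives $\mathcal B(\theta\Sigma)\le R_n'+o(k^{-2m})$. □

In the next lemma all operators act on $\mathcal T$, and $n$ is so large that $\mathcal T$ contains the range of $G$. Put $\Omega=\Lambda G=G-G^2$.

**LEMMA 2.2.** *Let $H:\mathbb R^n\to\mathcal T$ have width $b>0$ on a subspace $V\subset\mathcal T$ of codimension $\rho$. There are an orthogonal projection $E$ of corank at most $\rho$ and a contraction $X$ such that $EHT=E-X\Lambda$ and*
$$\|H\|_{HS}^2\ge\operatorname{tr}G^2-2\rho+\|EH-GT^*\|_{HS}^2+\|\Omega^{1/2}(I-X)\|_{HS}^2.\tag{2.3}$$

PROOF. Define a contraction $X_0$ by $X_0\Lambda f=f-HTf$ for $f\in V$, and by zero on $(\Lambda V)^\perp$. The operator $I-HT-X_0\Lambda$ vanishes on $V$, so its rank is at most $\rho$. Let $E$ project on the orthogonal complement of its range, and put $X=EX_0$. Then $EHT=E-X\Lambda$, and
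$$\operatorname{tr}(EHTG)=\operatorname{tr}(EG)-\operatorname{tr}(X\Omega)\ge\operatorname{tr}G^2-\rho+\operatorname{tr}((I-X)\Omega).$$
Since $2I-X-X^*\ge(I-X)(I-X)^*$, the last trace is at least $\frac12\|\Omega^{1/2}(I-X)\|_{HS}^2$. By (2.2),
$$\|EH-GT^*\|_{HS}^2\le\|H\|_{HS}^2+\operatorname{tr}G^2-2\operatorname{tr}(EHTG),$$
and (2.3) follows. □

Suppose that $H$ has width $b_n\to b<\infty$ on a large subspace of $\mathcal T$. Applying (2.3) with any fixed width greater than $b$, we obtain
$$\liminf\big(Pb_n^{2m}+k^{-1}\|H\|_{HS}^2\big)\ge\Psi(b),\tag{2.4}$$
where $\Psi(0)=\infty$. Together with Lemma 2.1 this gives the known lower bound, in a form which tolerates the loss of $o(k)$ dimensions:
$$\liminf k^{2m}R_n'\ge\gamma(m,P)\quad\text{for all designs and all large }W'.\tag{2.5}$$
The dimensions left over can now be used for functions which the design hardly sees.

**LEMMA 2.3.** *Let $u_1,\dots,u_l\in W$, where $l=o(k)$. Suppose that the $Tu_i$ are pairwise orthogonal, and so are the $D^mu_i$. If $n\|u_i\|_n^2\le\eta\le1$ for all $i$, and $\sum\|D^mu_i\|^2\le p$ for a fixed $p<P$, then*
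$$k^{2m}R_n\ge(1-2\eta)k^{2m}\sum\|u_i\|^2+\gamma(m,P-p)-o(1).$$

PROOF. Let $U$ be the span of the $u_i$. Let $W'$ be the large subspace of those $w$ with $w\perp U$ and $D^mw\perp D^mU$. Take $f=w+\sum\epsilon_iu_i$, with independent symmetric signs $\epsilon_i$, $w\in W'$ and $\|D^mw\|^2\le P-p$. Then $f\in\Theta$. Split the loss into its components in $U$ and $U^\perp$.

For fixed $w$ the signs are independent a posteriori. The posterior mean of $\epsilon_i$ is $\tanh(t_i\epsilon_i+t_i^{1/2}Z_i)$, where $t_i=n\|u_i\|_n^2$ and $Z_i\sim N(0,1)$. Its second moment is at most $\eta^2+\eta\le2\eta$. Hence the first component has mean at least $(1-2\eta)\sum\|u_i\|^2$.

The mean of the second component is the risk of a randomized estimator of $w$, based on observations with regression function $w$. Maximize over $w$ and apply (2.5). □

**COROLLARY 2.4.** *Let $b>\mu$. Suppose there are $u\in W$, depending on $n$, with $\|u\|=1$, $\|du\|\le1+o(1)$ and $\|u\|_n^2=o(1/k)$. Then $\liminf k^{2m}R_n\ge\Psi(b)$.*

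PROOF. Define $p\in(0,P)$ by $P-p=v/(2mb^{2m+1})$. Then $\gamma(m,P-p)=(P-p)b^{2m}+v/b$. Apply Lemma 2.3 with $l=1$ to a multiple of $u$ of squared norm $(1-o(1))p(b/k)^{2m}$. Here $\eta\to0$. □

## 3. Local uniformity and the sampling inequality.

Consider the Toeplitz matrix
$$A_{jl}=\int e^{2\pi i(l-j)x}\,\nu(dx)-\delta_{jl},\qquad j,l\in\mathbb Z.$$
It represents the form $\|f\|_n^2-\|f\|^2$ and has zero diagonal. Let $\Pi_J$ project on the frequencies in a set $J$, and let $\Pi_L$, for a number $L>0$, project on $|j|\le Lk$. For $f\in W$ we read $\Pi_LAf$ as $(T\Pi_L)^*Tf-\Pi_Lf$. We shall use the condition
$$\|\Pi_LA\Pi_L\|_{tr}=o(k)\quad\text{for every }L>0.\tag{U}$$
If $J\subset[-Lk,Lk]$ is an interval of integers, we may cover $[-Lk,Lk]$ by translates of $J$. The Toeplitz property then gives
$$\|\Pi_LA\Pi_L\|_{tr}\le\Big(1+\frac{2Lk+1}{|J|}\Big)\|\Pi_JA\Pi_{3L}\|_{tr}.\tag{3.1}$$

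**LEMMA 3.1.** *Condition (U) is equivalent to local uniformity.*

PROOF. Let $e_x=(e^{-2\pi ijx})_{|j|\le Lk}$, a vector with $s=2[Lk]+1$ entries. Then
$$\Pi_LA\Pi_L=\int e_xe_x^*\,(\nu(dx)-dx).$$
We have $\|e_xe_x^*\|_{tr}=s$ and $\|e_xe_x^*-e_ye_y^*\|_{tr}\le Ck^2|x-y|$. Replacing $x$ by the left end of its cell bounds the trace norm by $s\sum_J|\nu(J)-q_n^{-1}|+Ck^2/q_n$. So local uniformity implies (U).

Conversely, under (U) we can let $L\to\infty$ so slowly that $\|\Pi_LA\Pi_L\|_{tr}=o(s)$. Let $F_s$ be the Fejér kernel. Then $s^{-1}e_x^*Ae_x=(\nu*F_s)(x)-1$ and $\int e_xe_x^*dx=I$, so
$$\int|\nu*F_s-1|\,dx\le s^{-1}\|\Pi_LA\Pi_L\|_{tr}\to0.$$
Take independent $x\sim\nu$ and $z\sim F_s$ on the circle, and choose $q_n$ with $q_n/k\to\infty$ and $q_n/s\to0$. The law of $x+z$ tends to the uniform law in total variation, and $q_nz\to0$ in probability. If $x$ and $x+z$ lie in different cells, then $x+z$ is within $|z|$ of a cell boundary. This event has probability $o(1)$, which proves local uniformity. □

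**LEMMA 3.2.** *Condition (U) holds* (a) *if the designs are efficient, and* (b) *if $\Delta_n(b)=o(k)$ for some $b>0$.*

PROOF. (a) Take $H$ and $b_n$ from Lemma 2.1 with $W'=W$. By (2.4) we have $b_n\to\mu$, and hence $\|H\|_{HS}^2\le(v/\mu+o(1))k$. Apply Lemma 2.2 with $b=b_n$. The last two terms of (2.3) are then $o(k)$. Since $\Omega G=\Omega(I-\Lambda)$, we have on $\mathcal T$
$$\Omega GA=\Omega(GT^*-EH)T-\Omega(I-E)+\Omega(I-X)\Lambda.$$
Multiply on the right by $\Pi_L$. Both $T\Pi_L$ and $\Lambda\Pi_L$ have Hilbert–Schmidt norm $O(k^{1/2})$, so $\|\Omega GA\Pi_L\|_{tr}=o(k)$ for every $L$.

The integers $j>0$ with $1/4\le\Lambda_j\le3/4$ form an interval $J$ with $|J|\ge k/C$, and $\Omega G\ge3/64$ on $J$. Thus $\|\Pi_JA\Pi_L\|_{tr}=o(k)$ for every $L$, and (3.1) gives (U).

(b) Fix $L\ge1$, and consider $Q=\Pi_{3L}(A+\Lambda^2)\Pi_{3L}\ge-I$ on the range of $\Pi_{3L}$. Take $B$ in (1.1) with $M=1$ and $\operatorname{tr}B=o(k)$. For $\delta>0$, only $o(k)$ eigenvalues of $B$ exceed $\delta$. Hence, on a large subspace,
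$$\|f\|^2\le(1+\delta)(\|f\|_n^2+\|\Lambda f\|^2),$$
and there $\langle f,Qf\rangle\ge-\delta\|f\|^2$. So the negative part of $Q$ satisfies $\operatorname{tr}Q_-\le C\delta k+o(k)$. As $\delta$ is arbitrary, $\operatorname{tr}Q_-=o(k)$.

Since $A$ has zero diagonal, $\operatorname{tr}Q_+\le Ck$, and for $0<\varepsilon<1$,
$$\operatorname{tr}(\Pi_\varepsilon Q_+)\le\operatorname{tr}(\Pi_\varepsilon\Lambda^2)+o(k)\le C\varepsilon^{2m+1}k+o(k),$$
with $C$ independent of $\varepsilon$. Therefore
$$\|\Pi_\varepsilon Q_+\|_{tr}\le\|\Pi_\varepsilon Q_+^{1/2}\|_{HS}\|Q_+^{1/2}\|_{HS}\le C\varepsilon^{m+1/2}k+o(k).$$
The same bound follows for $\Pi_\varepsilon A\Pi_{3L}=\Pi_\varepsilon(Q_+-Q_--\Lambda^2)$. By (3.1), $\limsup k^{-1}\|\Pi_LA\Pi_L\|_{tr}\le C\varepsilon^{m-1/2}$. Let $\varepsilon\to0$. □

**LEMMA 3.3.** *Assume (U), and fix $b,\delta,L>0$. Each of the inequalities*
$$\|\Pi_LAf\|\le\delta\|df\|,\tag{3.2}$$
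$$\|f\|^2\le(1+\delta)\|f\|_n^2+\|df\|^2\tag{3.3}$$
*holds on a large subspace of $\tilde W$.*

PROOF. Let $\varepsilon>0$ and $L'>\max(L,\varepsilon)$. If $f\in\tilde W$ and $\Pi_\varepsilon f=0$, then $\Pi_LAf=Z\Lambda f$, where
$$Z=\Pi_LA(\Pi_{L'}-\Pi_\varepsilon)\Lambda^{-1}+(T\Pi_L)^*\,T(I-\Pi_{L'})\Lambda^{-1}.$$
By (U) and (2.2), $\|Z\|_{tr}\le o(k)+Ck(L')^{1/2-m}$, with $C$ independent of $\varepsilon$ and $L'$. At most $\|Z\|_{tr}/\delta$ singular values of $Z$ exceed $\delta$. So (3.2) holds on a subspace of codimension at most $(2\varepsilon+C(L')^{1/2-m}/\delta+o(1))k$. Let $\varepsilon\to0$ and $L'\to\infty$ slowly.

For (3.3) choose $L$ so that $\Lambda_j\ge2$ for $|j|>Lk$, and put $f_0=\Pi_Lf$. Then $\|f-f_0\|^2\le\|df\|^2/4$. Let $0<\eta\le1/2$. By (U) and (3.2), on a large subspace we have $\|f_0\|_n\le(1+\eta)\|f_0\|$ and $\|\Pi_LAf\|\le\eta\|df\|$. From
$$\|f_0\|^2=\langle Tf_0,Tf\rangle-\langle f_0,\Pi_LAf\rangle$$
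we get $\|f_0\|\le(1+\eta)\|f\|_n+\eta\|df\|$. Hence $\|f_0\|^2\le(1+\eta)^3\|f\|_n^2+\frac34\|df\|^2$. Take $\eta$ small. □

We next express $\Delta_n(b)$ through eigenvalues. Suppose that, for some fixed $b'<b$ and all large $n$,
$$\|u\|\le(b'/k)^m\|D^mu\|\quad\text{whenever }Tu=0.\tag{3.4}$$
Put $\varphi(f)=\|f\|^2-\|df\|^2$. By (3.4), $-\varphi$ is coercive on $\ker T$. So for $z\in TW$ the form $\varphi$ has a unique maximizer $Sz$ on $\{f;\ Tf=z\}$, and $Sz$ is linear in $z$.

Write $\varphi(Sz)=z'Kz$ with $K$ symmetric on $TW$. Let $s_i$ be the eigenvalues of $K$ and $z_i$ orthonormal eigenvectors. Inequality (1.1) says that $K\le MI+B$ as forms on $TW$. In particular $\Delta_n(b)=\sum(s_i-1)_+$. Let $J_\delta=\{i;\ s_i>1+\delta\}$.

**LEMMA 3.4.** *Assume (U) and (3.4). For every $\delta>0$ we have $|J_\delta|=o(k)$ and*
$$\Delta_n(b)\le C\delta k+\sum_{i\in J_\delta}s_i,$$
*with $C$ independent of $\delta$.*

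PROOF. Every nonzero element of the span of the $Sz_i$, $i\in J_\delta$, violates (3.3). Hence $|J_\delta|=o(k)$. Also $\varphi\le0$ on the periodic functions containing only frequencies with $\Lambda_j\ge1$. These form a subspace of codimension at most $Ck$, so at most $Ck$ of the $s_i$ are positive. □

**COROLLARY 3.5.** *If (U) holds and $\Delta_n(b',M)=o(k)$, then $\Delta_n(b)=o(k)$ for every $b>b'$.*

PROOF. Take $B$ in (1.1), for $b'$ and $M$, with $\operatorname{tr}B=o(k)$. Then (3.4) holds and $K\le MI+B$. So $\sum_{J_\delta}s_i\le M|J_\delta|+\operatorname{tr}B=o(k)$. Let $\delta\to0$ in Lemma 3.4. □

## 4. Minimax smoothing and proof of Theorem 1.

We combine two estimators. A smoothing spline with weight matrix $I+B$ has the right bias everywhere, but too large a variance. The Fourier estimator with Pinsker's filter has the right variance, but the right bias only on a large subspace. We use the first in $o(k)$ directions and the second in the others. An abrupt switch could increase the bias by a constant factor, so we average over nested projections. This device is modelled on the quasicentral approximate units of Arveson (1977).

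**THEOREM 4.1.** *If $\Delta_n(b)=o(k)$, then $\limsup k^{2m}R_n^L\le\Psi(b)$.*

PROOF. Take $B$ in (1.1) with $M=1$ and $\operatorname{tr}B=o(k)$. The form
$$[u,w]=(Tu)'(I+B)Tw+\langle du,dw\rangle$$
satisfies $[u,u]\ge\|u\|^2$, and so makes $W$ a Hilbert space. Define the smoothing spline $H_0z\in W$ by
$$[H_0z,w]=z'(I+B)Tw\quad\text{for all }w\in W.$$
For $e=f-H_0Tf$ we have $[e,e]=\langle df,de\rangle\le\|df\|[e,e]^{1/2}$. Thus $H_0$ has width $b$ on $W$. Similarly $[H_0z,H_0z]\le z'(I+B)z$, whence
$$H_0^*H_0\le I+B.\tag{4.1}$$

Next let $H_1=(TG)^*$, so that $\|H_1\|_{HS}^2=(v/b+o(1))k$. For $f\in\tilde W$,
$$f-H_1Tf=(I-G)f-GAf,\qquad\|(I-G)f\|\le\|df\|.$$
Fix $\delta>0$. By Lemma 3.2(b) and (3.2), we have $\|f-H_1Tf\|\le(1+\delta)\|df\|$ on a subspace of $W$ of codimension $\rho=o(k)$.

As in Lemma 2.2, there are operators $X_0,X_1$ on $L_2$ of norm at most $1+\delta$, and a linear map $F$ of rank at most $\rho$, such that
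$$f-H_0Tf=X_0df,\qquad f-H_1Tf=X_1df+Ff,\qquad f\in W.$$
Let $E_0$ be the range of $F$, and define increasing subspaces of $L_2$ by
$$E_l'=X_0^*E_l+X_1^*E_l,\qquad E_{l+1}=E_l+X_0E_l'+X_1E_l'.$$
Then $\dim E_l\le5^l\rho$. The orthogonal projections $\chi_l,\chi_l'$ on $E_l,E_l'$ satisfy
$$\chi_lX_0=\chi_lX_0\chi_l',\qquad(I-\chi_l)X_1\chi_{l-1}'=0,\qquad(I-\chi_l)F=0.$$
Put $H^{(l)}=\chi_lH_0+(I-\chi_l)H_1$. For $f\in W$ and $u=df$,
$$\begin{aligned}\|f-H^{(l)}Tf\|^2&=\|\chi_lX_0\chi_l'u\|^2+\|(I-\chi_l)X_1(I-\chi_{l-1}')u\|^2\\&\le(1+\delta)^2\big(\|u\|^2+\|(\chi_l'-\chi_{l-1}')u\|^2\big).\end{aligned}$$
The projections $\chi_l'-\chi_{l-1}'$ are mutually orthogonal. For a fixed integer $r$, convexity therefore shows that $H=r^{-1}\sum_{l=1}^rH^{(l)}$ satisfies
$$\|f-HTf\|^2\le(1+\delta)^2(1+r^{-1})\|df\|^2,\qquad f\in W.$$

By (4.1), $\|\chi_lH_0\|_{HS}^2\le\dim E_l+\operatorname{tr}B$. Hence
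$$\|H\|_{HS}^2\le\|H_1\|_{HS}^2+5^r\rho+\operatorname{tr}B=(v/b+o(1))k.$$
Insert both bounds in (2.1), and let $\delta\to0$ and $r\to\infty$. □

PROOF OF THEOREM 1. By Theorem 4.1 with $b\downarrow\mu$, and (2.5), (iii) implies (ii). By (2.5), (ii) implies (i). The equivalence of (iii) and (iv) follows from Lemmas 3.1 and 3.2(b) and Corollary 3.5. It remains to derive (iii) from (i).

Let the designs be efficient and $b>b'>\mu$. Then (U) holds by Lemma 3.2(a). Also (3.4) holds, since otherwise Corollary 2.4 would give the lower bound $\Psi(b')>\gamma(m,P)$ along a subsequence. By Lemma 3.4 it suffices to show that $\sum_{J_\delta}s_i=o(k)$ for each $\delta>0$.

Suppose that this sum is at least $ck$ along a subsequence, with $c>0$. Let $U$ be the span of the $Sz_i$, $i\in J_\delta$. It has dimension $o(k)$, and $T$ is injective on it. Choose a basis $u_i$ of $U$ with the $Tu_i$ orthonormal and the $D^mu_i$ orthogonal. By invariance of the trace, $\sum\varphi(u_i)=\sum_{J_\delta}s_i$. Thus
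$$\sum\|u_i\|^2\ge ck+\sum\|du_i\|^2.$$
For small fixed $\varepsilon>0$, define $\tau$ by $\tau^2\sum\|u_i\|^2=\varepsilon k^{-2m}$. Then
$$n\|\tau u_i\|_n^2=n\tau^2\le\varepsilon/c,\qquad\sum\|D^m\tau u_i\|^2\le\varepsilon b^{-2m}.$$
Lemma 2.3, applied to the $\tau u_i$, gives
$$\gamma(m,P)\ge\varepsilon(1-2\varepsilon/c)+\gamma(m,P-\varepsilon b^{-2m})=\gamma(m,P)+\varepsilon\big(1-(\mu/b)^{2m}\big)+O(\varepsilon^2).$$
This is false for small $\varepsilon$. □

## 5. Gaps and extrapolation.

The maxima defining $\alpha,\alpha_*,\beta$ are attained, by compactness. The first is the norm of the operator $V$ of $m$-fold integration. As $V^*V$ has a positive kernel, its largest eigenvalue is simple, with a positive eigenfunction (Jentzsch's theorem). So the maximizer for $\alpha$ does not vanish at $1$, and $\alpha<\alpha_*$. Clearly $\alpha_*\le\beta$.

The designs of Theorems 2 and 3 are locally uniform, with $q_n=[(nk)^{1/2}]$. Indeed, the cells meeting a gap have total length $o(1)$, and on the others $q_n\nu(J)\to1$ uniformly. Cut the complement of the gaps into intervals $J$ of length between $c_0/k$ and $2c_0/k$, and put
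$$\omega(J)=\sum_{i<m}k^{-2i-1}\sup_J|D^if|^2.$$

**LEMMA 5.1.** *For each $\varepsilon>0$ there is an $M$ such that, for large $n$, all $J$ and all $f\in W$,*
$$\omega(J)\le\varepsilon k^{-2m}\int_J(D^mf)^2+M\int_Jf^2d\nu.$$

PROOF. Cut $J$ into pieces $J'$ of length $t\in[\eta/k,2\eta/k]$, with $\eta$ small and fixed. Let $g$ be a Taylor polynomial of $f$ of degree $m-1$ at a point of $J'$. For $i<m$,
$$\sup_{J'}|D^i(f-g)|^2\le t^{2m-2i-1}\int_{J'}(D^mf)^2.$$
Since $nt\to\infty$, equivalence of norms on polynomials gives $\sup_{J'}|D^ig|^2\le Ct^{-2i-1}\int_{J'}g^2d\nu$. Also $\nu(J')\le2t$. Combining these facts,
$$k^{-2i-1}\sup_{J'}|D^if|^2\le C(kt)^{2m-2i-1}k^{-2m}\int_{J'}(D^mf)^2+C(kt)^{-2i-1}\int_{J'}f^2d\nu,$$
with $C$ independent of $\eta$. Take $\eta$ small. □

PROOF OF THEOREM 2. Let $b_0=\max(a/\alpha,a'/\beta)$. If $b_0\le\mu$, the lower bound is (2.5). Otherwise take a gap which realizes $b_0$ asymptotically. Rescale the maximizer for $\alpha$ or $\beta$ to this gap and extend it by zero. It vanishes on the design, so Corollary 2.4 gives the lower bound $\Psi(b_0)$.

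For the upper bound let $b>b_0$. On an inner gap of length $\ell$, let $g$ be the polynomial of degree at most $2m-1$ such that $f-g$ is clamped at both ends. Integration by parts shows that $D^mg\perp D^m(f-g)$. With norms taken over the gap,
$$\|f\|\le(\ell/\beta)^m\|D^mf\|+\|g\|.$$
By scaling and $\ell\le C/k$, we have $\|g\|^2\le C(\omega(J_-)+\omega(J_+))$, where $J_\pm$ are the adjacent intervals. On an end gap the same holds with $\alpha$ in place of $\beta$, if $g$ is the Taylor polynomial of degree $m-1$ at the inner end.

Since also $\int_Jf^2\le2c_0\omega(J)$, summation gives, for large $n$,
$$\|f\|^2\le(b/k)^{2m}\int_{\rm gaps}(D^mf)^2+C\sum_J\omega(J).\tag{5.1}$$
Apply Lemma 5.1 with $C\varepsilon\le b^{2m}$. Then $\Delta_n(b,M)=0$ for some $M$ and all large $n$. By Corollary 3.5 and Theorem 4.1, $\limsup k^{2m}R_n^L\le\Psi(b)$ for every $b>b_0$. Let $b\downarrow\max(\mu,b_0)$. □

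PROOF OF THEOREM 3. Put $b_0=a/\alpha>\mu$. Let $u$ be the maximizer for $\alpha$, rescaled to the gap, extended by zero and normalized by $\|u\|=1$. Then
$$\|D^mu\|=(1+o(1))(k/b_0)^m,\qquad\|u\|_n^2=(N/n)u(1)^2\le Ck^{-1}N/k^{2m-1}.\tag{5.2}$$

(i) On the gap let $g$ be the polynomial of degree at most $m$ such that $f-g$ is clamped at $1-\ell_n$ and vanishes at $1$. Let $J$ be the adjacent interval. With norms over the gap,
$$\|f\|\le(\ell_n/\alpha_*)^m(\|D^mf\|+\|D^mg\|)+\|g\|,$$
$$\|g\|^2+k^{-2m}\|D^mg\|^2\le C\big(\omega(J)+k^{-1}f(1)^2\big).$$
Since $a/\alpha_*\le\mu$, inequality (5.1) holds for every $b>\mu$ with the additional term $Ck^{-1}f(1)^2$. This term equals $n^{-1}f^{(n)\prime}Bf^{(n)}$ for $B=Cn(kN)^{-1}zz'$, where $z$ is the normalized indicator vector of the $N$ observations at $1$. As $\operatorname{tr}B=Ck\cdot k^{2m-1}/N=o(k)$, condition (iv) of Theorem 1 holds.

(ii) The lower bound follows from (5.2) and Corollary 2.4. For the upper bound, discard the observations at $1$ and apply Theorem 2.

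(iii) Insert $u$ in (1.1) with $M=1$ and $\mu<b<b_0$. By (5.2) we obtain $\Delta_n(b)\ge k/C$ for large $n$. No subsequence is then efficient, and with (2.5) this proves the first assertion.

We next show that
$$\limsup k^{2m}R_n^L<\Psi(b_0).\tag{5.3}$$
Put $\varepsilon_0=(\Psi(b_0)-\gamma(m,P))/2$. Keep the grid, but replace $N$ by $N'=[\kappa'k^{2m-1}]$. For some finite $\kappa'$ and all large $n$, there is then a linear estimator with maximal risk at most $(\Psi(b_0)-\varepsilon_0)k^{-2m}$. Otherwise a diagonal sequence would contradict part (i) together with Theorem 1(ii). By symmetrization, we may assume that this estimator uses the observations at $1$ only through their mean.

Supply it with the mean of our $N$ observations, and give it weight $\eta$. Give weight $1-\eta$ to the estimator of Theorem 2, which ignores these observations. Apart from the variance contributed by the mean, the maximal risk of the combination is bounded by convexity. That variance is at most $\eta^2(N'/N)\Psi(b_0)k^{-2m}$. Thus
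$$k^{2m}R_n^L\le\Psi(b_0)-\eta\varepsilon_0+C\eta^2+o(1),$$
and a small $\eta$ gives (5.3).

Now let $HY$ have maximal risk $R_n^L+o(k^{-2m})$, and let $b_n$ be its least width on $W$. The projection of $H$ on $\mathcal T$ has width $b_n$ on $\mathcal T$. By (2.4) and (5.3), $\limsup b_n<b_0$. In view of (5.2) there is an $\varepsilon>0$ with $\|u-HTu\|\le1-2\varepsilon$ for large $n$. Hence
$$\langle u,HTu\rangle\ge2\varepsilon,\qquad\|HTu\|\le2.$$

Let $g$ be the projection of $u$ on the polynomials of degree less than $m$ on $[1-L/k,1]$, extended by zero. Then
$$\|g\|^2\le\sup|g|\int|u|\le C(k/L)^{1/2}\|g\|\,\ell_n^{1/2}.$$
So $\|g\|\le\varepsilon/2$ for a large fixed $L$. The function $\psi=u-g$ satisfies $\|\psi\|\le1$ and $\langle\psi,HTu\rangle\ge\varepsilon$. It is supported in $[1-L/k,1]$ and annihilates polynomials of degree less than $m$. By Taylor's formula, $\Theta$ therefore lies in a slab $\{f;\ |\langle\psi,f\rangle|\le C_1k^{-m}\}$.

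On the other hand, $\langle\psi,HY\rangle$ is normal with variance
$$n^{-1}\|H^*\psi\|^2\ge n^{-1}\varepsilon^2/\|u\|_n^2\ge k^{-2m}/C.$$
Whatever its mean, it exceeds $2C_1k^{-m}$ in modulus with probability at least $1/C$. Projecting $HY$ on the slab lowers the loss at every $f\in\Theta$ by at least the squared distance from $HY$ to the slab. So it lowers the risk by at least $k^{-2m}/C$, uniformly on $\Theta$. □

**REMARKS.**

(1) For the equidistant design, periodic boundary conditions do not affect the constant. With an end gap they do. Let the design be equidistant on $[0,1-a/k]$. Over the periodic class a rotation turns the gap into an inner one, so Theorem 2 gives the upper bound $\Psi(\max\{\mu,a/\beta\})$. For $a>\alpha\mu$ this is strictly smaller than the noncircular constant $\Psi(a/\alpha)$.

(2) The number $\beta^{2m}$ is the Wirtinger–Sobolev constant studied by Böttcher and Widom (2007). Their result gives $\beta\sim4m/e$ as $m\to\infty$.

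(3) The gain in Theorem 3(iii) is the familiar one for a bounded normal mean (see Donoho, Liu and MacGibbon, 1990). It appears at first order because a single direction carries a fixed share of the variance. We have not determined the value of the minimax constant in this case.

(4) The estimators depend on $m$, $P$ and the design, and no adaptivity is claimed. Theorem 4.1 uses only that the errors are centered and uncorrelated with unit variance. The lower bounds for nonlinear estimators use normality.
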